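\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{define}{Definition}
\newtheorem{assume}[define]{Assumption}
\newtheorem{prop}[define]{Proposition}
\newtheorem{theorem}[define]{Theorem}
\newtheorem{corollary}[define]{Corollary}
\newtheorem{lemma}[define]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}

\title{Exact Recovery of Nonlinear Cyclic Causal Graphs\\ Under Unmeasured Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback loops and hidden common causes occur together in many systems of scientific interest. For contractive nonlinear models with correlated Gaussian noise, the existing guarantee for penalized likelihood assumes faithfulness and yields only a Markov equivalence class. Which interventions allow the graph itself to be recovered was left open. We answer this question for neural mechanisms of any fixed architecture whose activations are Lipschitz and have affine asymptotes. For every true mechanism, and every noise covariance outside an explicit algebraic null set, the true graph is the unique maximizer of the score whenever the targets satisfy the pair and covariance conditions known from linear models. Faithfulness is not needed. Both conditions are necessary once the networks can express linear maps, and the optimal number of experiments on $d$ variables is then $\log_2 d+\frac12\log_2\log_2 d+O(1)$. For observational data combined with all single-node interventions, we prove exact recovery for arbitrary contractive mechanisms and almost every noise covariance.
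\end{abstract}

\section{Introduction}

To predict how a system responds to a new perturbation, one needs to know which variables act directly on which. In domains such as gene regulation, variables feed back on one another and share causes that are not measured. The object to be learned is then a \emph{directed mixed graph} (DMG), with directed edges for direct effects and bidirected edges for confounding.

Guarantees for learning such graphs come from three sources: (i) independence constraints, (ii) linearity, and (iii) nonlinear likelihood models. Methods of the first kind rely on $\sigma$-separation \cite{forre} and, under faithfulness, recover an equivalence class \cite{mooij}. Experiments designed in stages can refine this class \cite{mokhtarian}. With confounders present, Xu and Zhang \cite{xu} recover every edge except the bidirected edges inside two-cycles, using experiments that may target all but one variable.

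Linear models are better understood. Eberhardt, Hoyer and Scheines \cite{ehs} and Hyttinen, Eberhardt and Hoyer \cite{llc} showed that a \emph{pair condition} on the targets governs identification of the direct effects. A \emph{covariance condition} then governs identification of the confounding \cite{llc}. For observational linear Gaussian data, Khorasani et al.\ \cite{khorasani} give conditions under which a penalized likelihood is consistent up to a form of quasi-equivalence. For nonlinear mechanisms with correlated Gaussian noise, the identification results closest to ours assume acyclicity. Saengkyongam and Silva \cite{saeng} identify joint effects from single-node interventions, and Li, Shen and Pan \cite{li} use sublinear growth to separate causal effects from confounding.

Sethuraman and Fekri \cite{dccd}, building on \cite{dcdi,nodags}, introduced DCCD-CONF, a likelihood method that allows nonlinearity, cycles and confounders at once. Their main theorem states that, under $\sigma$-faithfulness, a maximizer of the score is interventionally Markov equivalent to the true graph. Guarantees of the same type were later given for measurement noise \cite{reclaim} and for soft interventions \cite{scout}. Markov equivalence is coarse when there is feedback: it does not distinguish a directed cycle from a complete graph (Section~\ref{sec:limits}). The authors of \cite{dccd} observe perfect recovery in simulations with single-node interventions, and they leave open which targets are needed for it.

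\paragraph{Contributions.} We study the model and score of \cite{dccd}, without assuming faithfulness.
\begin{itemize}
\item For neural mechanisms and generic noise covariance, the score recovers every directed and bidirected edge under the pair and covariance conditions, and neither condition can be dropped (Theorem~\ref{thm:main}). This determines the smallest number of experiments exactly (Corollary~\ref{cor:count}).
\item With observational data and all single-node interventions, exact recovery holds for arbitrary contractive mechanisms and generic noise covariance (Theorem~\ref{thm:single}).
\item Without a condition on the targets, even Markov equivalence can fail under the assumptions of \cite{dccd} (Proposition~\ref{prop:counter}).
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:setup} describes the model and Section~\ref{sec:results} states the recovery theorems. Section~\ref{sec:examples} gives optimal designs and the counterexample, and Section~\ref{sec:discussion} discusses limitations. The theorems are proved in Appendix~\ref{app:theory}.

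\section{Problem Setup}\label{sec:setup}

\subsection{Structural Equations}

Let $\V=\{1,\dots,d\}$ with $d\ge2$. A \emph{model} $M=(f,h,\Sigma)$ is a system
\begin{equation}\label{eq:sem}
X_j=f_j(X)+h_j(Z_j),\quad j\in\V,\qquad Z\sim\mathcal N(0,\Sigma),\quad\Sigma\succ0 .
\end{equation}
Here $f:\R^d\to\R^d$ is a contraction in the Euclidean norm, $f_j$ does not depend on $x_j$, and each $h_j$ is an increasing bi-Lipschitz bijection of $\R$. We call $(f,h)$ the \emph{mechanism}. The implicit block of \cite{dccd} has this form, with $f=-\mathbf g_x$ and $h=\id+\mathbf g_z$. The \emph{forward map} $\zeta$ recovers the noise:
\[
\zeta_j(x)=\kappa_j\big(x_j-f_j(x)\big),\qquad\kappa_j:=h_j^{-1}.
\]

The graph of $M$ contains $i\to j$ when $f_j$ depends on $x_i$, and $i\leftrightarrow j$ when $i\neq j$ and $\Sigma_{ij}\ne0$. Two changes of parameters are immaterial: moving a constant from $f_j$ to $h_j$, and multiplying $Z_j$ by a positive constant that $h_j$ undoes. We write $M\simeq\tilde M$ if two models differ only in these ways. Such models have the same graph and the same response to every hard intervention. The ground truth is $M^*=(f^*,h^*,\Sigma^*)$, with graph $\G^*$ and bidirected edge set $\mathcal B^*$.

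\subsection{Interventions}

Let $\I=\{I_k\}_{k=1}^K$ be a family of target sets, where $\emptyset$ stands for observation. In experiment $k$, the vector $X_{I_k}$ is drawn independently of $Z$ from a known, everywhere positive density. The \emph{free} nodes $U_k=\V\setminus I_k$ still obey \eqref{eq:sem}. Put $\U=\{U_1,\dots,U_K\}$. For a matrix, a single set as subscript denotes a principal submatrix.

For fixed $x_{I_k}$, the map $x_{U_k}\mapsto\zeta_{U_k}(x)$ is a bi-Lipschitz bijection. The free nodes therefore have the conditional density
\begin{equation}\label{eq:density}
p^M_k(x)=\mathcal N\big(\zeta_{U_k}(x);0,\Sigma_{U_k}\big)\,\big|\det\big(J_\zeta(x)\big)_{U_k}\big|,
\end{equation}
where the Jacobian $J_\zeta$ exists almost everywhere.

\begin{define}[\cite{llc}]
The family $\I$ satisfies the \emph{pair condition} if, for every ordered pair $i\ne j$, some experiment targets $i$ and leaves $j$ free. It satisfies the \emph{covariance condition} if every two nodes are free together in some experiment.
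\end{define}

\section{Exact Recovery by Score Maximization}\label{sec:results}

We first describe the mechanisms that are searched over. We then define the score and state the main theorem, and finally turn to single-node interventions.

\subsection{Modeling the Mechanisms}

For each DMG $\G$, the learner searches a nonempty set $\M(\G)$ of models whose graphs are subgraphs of $\G$.

\begin{assume}[Contractivity and capacity]\label{as:capacity}
There is $L<1$ such that $f$ and $h-\id$ are $L$-Lipschitz for every searched model, and $M^*\in\M(\G^*)$.
\end{assume}

Our second requirement concerns only the behavior of the mechanisms at infinity. Finitely many hyperplanes through the origin cut $\R^n$ into \emph{faces}: the maximal sets on which each defining linear form has a constant sign in $\{-,0,+\}$.

\begin{define}\label{def:asym}
A Lipschitz map $F$ on $\R^n$ has \emph{polyhedral asymptotes} if there are finitely many hyperplanes through the origin with the following property. For each face $\Gamma$ there are a linear map $\ell^\Gamma$ and a map $F^\Gamma$ such that, for all $x\in\R^n$ and $v\in\Gamma$,
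\[
F(x+tv)=t\,\ell^\Gamma(v)+F^\Gamma(x)+o(1)\qquad(t\to+\infty).
\]
\end{define}

For a function $\sigma:\R\to\R$, this says that $\sigma(s)=a_\pm s+b_\pm+o(1)$ as $s\to\pm\infty$. The identity, ReLU, leaky ReLU, ELU, tanh, sigmoid, softplus, GELU and SiLU all qualify. No smoothness or rate of convergence is required.

The score involves a supremum that need not be attained. We therefore call $(f,h)$ a \emph{limit mechanism} if it is a locally uniform limit of pairs $(f_n-c_n,h_n+c_n)$, with $(f_n,h_n)$ searched and $c_n\in\R^d$. Every searched mechanism is a limit mechanism.

\begin{assume}[Tails]\label{as:tails}
For every limit mechanism, $f$ and all $h_j$ have polyhedral asymptotes.
\end{assume}

\begin{prop}\label{prop:networks}
Suppose that $f$ and $h-\id$ are computed by feedforward networks of a fixed architecture, with bounded weights, arbitrary biases, and Lipschitz activations that have affine asymptotes. Then Assumption~\ref{as:tails} holds. If the activations are piecewise affine, so is every limit mechanism.
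\end{prop}

Throughout, piecewise affine maps have finitely many pieces. Input masks and skip connections are allowed, and spectral normalization as in \cite{dccd} bounds the weights. Assumption~\ref{as:tails} also admits nonparametric classes. If $\pi$ clips every coordinate to a fixed bounded interval, then $F\circ\pi$ has polyhedral asymptotes for every Lipschitz $F$, and limits of such maps have the same form.

Under Assumption~\ref{as:tails}, the map $v\mapsto\lim_{t\to\infty}\zeta^*(tv)/t$ is piecewise linear (Lemma~\ref{lem:slopes}). Let $\mathcal W$ be the finite set of matrices that represent it on some nonempty open set. This set does not depend on $\Sigma^*$.

\begin{assume}[Nondegenerate confounding]\label{as:generic}
For all $W\in\mathcal W$ and $U\in\U$, every principal minor of $(\Sigma^*_U)^{-1}W_U$ is nonzero.
\end{assume}

We say that a property holds for \emph{generic} $\Sigma^*$ if it holds off the zero set of a nonzero polynomial on the space of symmetric matrices supported on the diagonal and $\mathcal B^*$. The exceptions then have measure zero within the given confounding pattern.

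\begin{prop}\label{prop:generic}
For every true mechanism with polyhedral asymptotes and every $\mathcal B^*$, Assumption~\ref{as:generic} holds for generic $\Sigma^*$. It holds without exception if $\Sigma^*$ is diagonal or if $f^*$ is bounded.
\end{prop}

\subsection{Score Function}

Let $p^{(k)}$ be the true distribution in experiment $k$, and let $|\G|$ count the directed and bidirected edges of $\G$. The score of \cite{dccd}, without the constant contributed by the known intervention densities, is
\begin{equation}\label{eq:score}
\Sc_\I(\G)=\sup_{M\in\M(\G)}\sum_{k=1}^K\mathbb E_{X\sim p^{(k)}}\log p_k^M(X)-\lambda|\G| .
\end{equation}
We say that the search \emph{includes linear models} if each $\M(\G)$ contains every model with graph inside $\G$, $h=\id$, and $f$ linear of sufficiently small norm. The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:capacity} and~\ref{as:tails} hold.
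\begin{enumerate}
\item[(a)] Suppose that $\I$ satisfies the pair and covariance conditions. Suppose also that Assumption~\ref{as:generic} holds, or that all limit mechanisms are piecewise affine. Then there is $\lambda_0>0$ such that $\G^*$ is the unique maximizer of $\Sc_\I$ for every $\lambda\in(0,\lambda_0)$. Every model $M$ that attains the supremum in $\Sc_\I(\G^*)$ satisfies $M\simeq M^*$.
\item[(b)] Suppose that $\I$ violates either condition and that the search includes linear models. Then there is a ground truth satisfying Assumptions~\ref{as:capacity}, \ref{as:tails} and~\ref{as:generic} whose graph does not maximize $\Sc_\I$ for any $\lambda>0$.
\end{enumerate}
\end{theorem}

Part (a) places no restriction on $\G^*$, so it also recovers bidirected edges inside two-cycles. No covariance is excluded for linear or ReLU networks, which are piecewise affine, or for tanh networks without skip connections, which are bounded. This covers both activations used in the experiments of \cite{dccd}. We outline the argument here and give it in full in Appendix~\ref{app:main}.

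\begin{proof}[Proof (Sketch)]
Contractivity bounds the log-determinant in \eqref{eq:density}. Two models with the same distributions therefore have Gaussian exponents that differ by a bounded amount. When all coordinates are sent to infinity, the leading terms of both models are linear, and the pair condition forces them to coincide. We then bring the coordinates back one at a time. Bringing back $x_j$ does not affect $f_j$, since there are no self-loops. Assumption~\ref{as:generic} expresses the discrepancy at a node still at infinity through the discrepancies at the free nodes already brought back. By the pair condition, each of these is absent from at least one such expression, so the discrepancy is constant. A compactness argument turns this identifiability into a strict gap in the score.
\end{proof}

\begin{corollary}\label{cor:samples}
In the setting of Theorem~\ref{thm:main}(a), suppose that each $\M(\G)$ consists of networks of a fixed architecture with $C^1$ activations, with weights, biases and $\Sigma\succ0$ ranging over a compact set. Suppose that the intervention values have finite second moments. Fix $\lambda\in(0,\lambda_0)$ and replace each expectation in \eqref{eq:score} by a mean over $N$ independent samples. Almost surely, $\G^*$ is the unique maximizer for all large $N$.
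\end{corollary}

\subsection{Single-Node Interventions}

For the design used in the simulations of \cite{dccd}, the tail assumption can be removed. The search may then range over networks of unbounded size with any activation, or over all $L$-contractions.

\begin{theorem}\label{thm:single}
Let $\I$ contain $\emptyset,\{1\},\dots,\{d\}$. For every true mechanism, every $\mathcal B^*$ and generic $\Sigma^*$, the conclusions of Theorem~\ref{thm:main}(a) hold under Assumption~\ref{as:capacity} alone.
\end{theorem}

The proof, with an explicit condition on $\Sigma^*$, is in Appendix~\ref{app:single}.

\section{Examples}\label{sec:examples}

\subsection{Smallest Designs}

Theorem~\ref{thm:main} reduces experiment design to a problem about set systems, as was done for linear models in \cite{selection}. We use Milner's theorem \cite{milner}: a family of subsets of $\{1,\dots,K\}$ in which any two members intersect and no member contains another has at most $\binom{K}{\lfloor K/2\rfloor+1}$ members.

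\begin{corollary}\label{cor:count}
Suppose that the search includes linear models. The least number of experiments in a design that recovers every ground truth satisfying Assumptions~\ref{as:capacity}, \ref{as:tails} and~\ref{as:generic} is
\[
\min\Big\{K:\binom{K}{\lfloor K/2\rfloor+1}\ge d\Big\}=\log_2d+\tfrac12\log_2\log_2d+O(1).
\]
\end{corollary}

\begin{proof}
Put $E_j=\{k:j\in U_k\}$. The pair condition says that $E_j\not\subseteq E_i$ for $i\neq j$, and the covariance condition says that $E_i\cap E_j\ne\emptyset$. Milner's theorem gives the lower bound. Any $d$ distinct sets of size $\lfloor K/2\rfloor+1$ attain it. Stirling's formula gives the asymptotic form.
\end{proof}

For $d=61$, the number of genes analyzed in \cite{dccd}, the minimum is $9$. For $d=20{,}000$ it is $17$. These experiments target nearly half of the nodes on average.

\subsection{Limits of Markov Equivalence}\label{sec:limits}

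The proof and the graphical characterization in \cite{dccd} treat two DMGs as $\I$-Markov equivalent when they have the same $\sigma$-separations after a context node is added for each nonempty target set. These separations depend only on the acyclification of the augmented graph \cite{forre}. If a DMG is strongly connected, that acyclification joins all nodes of $\V$ by bidirected edges and makes every context node a parent of all of them. Hence all strongly connected DMGs on $\V$ are equivalent, whatever $\I$ is. Theorem~\ref{thm:main} distinguishes them.

Theorem~2 of \cite{dccd} is stated for every family $\I$. The next example shows that it needs a further hypothesis.

\begin{prop}\label{prop:counter}
Let $d=5$ and $\I=\{\emptyset\}$, and let the search include linear models. There is a faithful linear Gaussian ground truth such that, for every $\lambda>0$, no maximizer of $\Sc_\I$ has the same $\sigma$-separations as $\G^*$.
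\end{prop}

\begin{proof}
Take $Z\sim\mathcal N(0,\mathbf I)$ and a small $b>0$. Let $X_i=Z_i$ for the sources $i=1,2,3$, put $S=X_1+X_2+X_3$, and let
\[
X_4=bS+Z_4,\qquad X_5=b^2S+Z_5 .
\]
The graph $\G^*$ has six edges. A set $C$ separates two sources exactly when it avoids $\{4,5\}$, and it separates $4$ from $5$ exactly when $C=\{1,2,3\}$.

To check faithfulness, suppose that $m\ge1$ sources lie outside $C$, and put $\tau=\mathrm{Var}(S\mid X_C)$. Then $0<\tau\le m$, with $\tau<m$ if $C$ meets $\{4,5\}$. For nodes outside $C$, the conditional covariance is $(\tau-m)/m^2$ between two sources, $b\tau/m$ between a source and $X_4$, $b^2\tau/m$ between a source and $X_5$, and $b^3\tau$ between $X_4$ and $X_5$. Every pair that is not separated is thus dependent.

Now write $X_5=bX_4+(Z_5-bZ_4)$. This gives the same distribution with five edges: $i\to4$ for $i\le3$, $4\to5$ and $4\leftrightarrow5$. So every maximizer has at most five edges.

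Let $\G$ have the same $\sigma$-separations as $\G^*$. Adjacent nodes cannot be separated, so each edge of $\G$ joins a source to $4$ or $5$. Suppose that one of these six adjacencies is missing, say between $1$ and $4$. Some path from $1$ to $4$ is $\sigma$-open given $\{2,3,5\}$, and it first reaches $4$ through a segment $5,i,4$ with $i\in\{2,3\}$. Whether a conditioned node blocks a path depends only on its two edges in that path and on $\G$. The segment is therefore also open given $\{1,2,3\}$, a contradiction. Hence $|\G|\ge6$.
\end{proof}

The step of \cite{dccd} that fails here is case (C2) of the proof, which applies faithfulness to a candidate graph although it is assumed only for $\G^*$. We do not use that theorem.

\section{Discussion}\label{sec:discussion}

We have shown that the penalized likelihood of \cite{dccd} recovers a nonlinear cyclic graph with confounders exactly. For standard networks and generic confounding, the conditions on the targets are those of the linear theory, so logarithmically many experiments suffice.

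The results concern global maximizers and a single implicit block. The proofs use the tails of the distributions, so they need interventions with full support and give no sample-size bounds. We have not determined whether the exceptional covariances can be removed, and we do not claim that the pair condition suffices without Assumption~\ref{as:tails}. Finally, the necessity statement uses linear mechanisms. A class that contains no nonzero linear map may be identifiable from fewer experiments.

\begin{thebibliography}{99}
\bibitem{dcdi} P. Brouillard, S. Lachapelle, A. Lacoste, S. Lacoste-Julien and A. Drouin. Differentiable causal discovery from interventional data. \emph{NeurIPS}, 2020.
\bibitem{ehs} F. Eberhardt, P. O. Hoyer and R. Scheines. Combining experiments to discover linear cyclic models with latent variables. \emph{AISTATS}, 2010.
\bibitem{forre} P. Forr\'e and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.
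\bibitem{llc} A. Hyttinen, F. Eberhardt and P. O. Hoyer. Learning linear cyclic causal models with latent variables. \emph{JMLR} 13:3387--3439, 2012.
\bibitem{selection} A. Hyttinen, F. Eberhardt and P. O. Hoyer. Experiment selection for causal discovery. \emph{JMLR} 14:3041--3071, 2013.
\bibitem{jennrich} R. I. Jennrich. Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.} 40:633--643, 1969.
\bibitem{khorasani} S. Khorasani, A. Najar, S. Salehkaleybar and N. Kiyavash. Differentiable structure learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618, 2026.
\bibitem{kivva} B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam. Identifiability of deep generative models without auxiliary information. \emph{NeurIPS}, 2022.
\bibitem{li} C. Li, X. Shen and W. Pan. Nonlinear causal discovery with confounders. \emph{J. Amer. Statist. Assoc.} 119, 2024.
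\bibitem{milner} E. C. Milner. A combinatorial theorem on systems of sets. \emph{J. London Math. Soc.} 43:204--206, 1968.
\bibitem{mokhtarian} E. Mokhtarian, S. Salehkaleybar, A. Ghassami and N. Kiyavash. A unified experiment design approach for cyclic and acyclic causal models. \emph{JMLR} 24, 2023.
\bibitem{mooij} J. M. Mooij and T. Claassen. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. \emph{UAI}, 2020.
\bibitem{saeng} S. Saengkyongam and R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. \emph{UAI}, 2020.
\bibitem{dccd} M. G. Sethuraman and F. Fekri. Differentiable cyclic causal discovery under unmeasured confounders. \emph{NeurIPS}, 2025. arXiv:2508.08450.
\bibitem{reclaim} M. G. Sethuraman and F. Fekri. RECLAIM: Cyclic causal discovery amid measurement noise. arXiv:2603.20585, 2026.
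\bibitem{nodags} M. G. Sethuraman, R. Lopez, R. Mohan, F. Fekri, T. Biancalani and J.-C. H\"utter. NODAGS-Flow: Nonlinear cyclic causal structure learning. \emph{AISTATS}, 2023.
\bibitem{scout} A. Turkoglu, M. G. Sethuraman and F. Fekri. SCOUT: Cyclic causal discovery under soft interventions with unknown targets. arXiv:2605.16620, 2026.
\bibitem{xu} H. Xu and C. Zhang. Design of experiment for discovering directed mixed graph. arXiv:2509.01887, 2025.
\end{thebibliography}

\appendix
\numberwithin{define}{section}

\section{Theory}\label{app:theory}

Appendix~\ref{app:prelim} collects facts about asymptotes, and Appendix~\ref{app:compare} compares models with equal distributions. Appendices~\ref{app:main} and~\ref{app:single} prove the two theorems.

\subsection{Preliminaries}\label{app:prelim}

Write $e_j$ for the standard basis vectors and $\R^A$ for the span of $\{e_a:a\in A\}$. A face is open in the intersection of the hyperplanes that contain it, and it lies in the closure of some full-dimensional face. Adding hyperplanes preserves the property in Definition~\ref{def:asym}.

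If $F$ has polyhedral asymptotes, put $F^\infty(v)=\lim_{t\to\infty}F(tv)/t$, which equals $\ell^\Gamma(v)$ on $\Gamma$. The maps $F^\infty$ and $F^\Gamma$ are pointwise limits of rescalings and translates of $F$. They inherit its Lipschitz constant, and they do not depend on any coordinate that $F$ ignores.

\begin{lemma}\label{lem:closure}
The real functions with polyhedral asymptotes form a vector space containing the affine functions. If $F$ is such a function and $\sigma$ is Lipschitz with asymptotes $a_\pm s+b_\pm$, then $\sigma\circ F$ is such a function too. More precisely, the hyperplanes can be chosen so that $F^\infty$ has constant sign on each face $\Gamma$, and then:
\begin{enumerate}
\item if the sign is $0$, then $(\sigma\circ F)^\Gamma=\sigma\circ F^\Gamma$ and $(\sigma\circ F)^\infty=0$ on $\Gamma$;
\item if the sign is $\pm$, then $(\sigma\circ F)^\Gamma=a_\pm F^\Gamma+b_\pm$ and $(\sigma\circ F)^\infty=a_\pm F^\infty$ on $\Gamma$.
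\end{enumerate}
\end{lemma}

\begin{proof}
For sums, take the union of the two sets of hyperplanes. For compositions, add the kernels of the nonzero forms $\ell^\Gamma$. The two cases follow by applying $\sigma$ to $tF^\infty(v)+F^\Gamma(x)+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:networks}]
By Lemma~\ref{lem:closure}, every network with such activations has polyhedral asymptotes. It suffices to show that a limit is again a network, with some activations replaced by linear functions.

Take a sequence of networks $N_n$. Pass to a subsequence on which the weights converge and, for each neuron, the preactivation $P_n$ satisfies $P_n(0)\to r\in[-\infty,\infty]$. We go through the neurons in order. The increment $P_n(x)-P_n(0)$ is a weighted sum of inputs and of increments of earlier neurons, so it converges to the corresponding sum $q(x)$ of limits. Then
\[
\sigma(P_n(x))-\sigma(P_n(0))\longrightarrow
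\begin{cases}\sigma(r+q(x))-\sigma(r),&r\in\R,\\ a_\pm\,q(x),&r=\pm\infty.\end{cases}
\]
Hence $N_n-N_n(0)$ converges pointwise to a network of the stated kind. Any limit of $N_n$ plus constants differs from this network by a constant.
\end{proof}

\begin{lemma}\label{lem:slopes}
If a mechanism has polyhedral asymptotes, so does its forward map $\zeta$. Suppose that $\zeta^\infty(v)=Wv$ on a nonempty open set. Then $W=D(\mathbf I-B)$, where $D$ is positive diagonal, $\|B\|<1$, and $B$ has zero diagonal. In particular, $W_{jj}>0$ and every principal submatrix of $W$ is invertible. If $f$ is bounded, then $B=0$.
\end{lemma}

\begin{proof}
The asymptotes of $h_j$ have positive slopes, so $\kappa_j$ also has asymptotes with positive slopes. Lemma~\ref{lem:closure} gives the first claim. On a full-dimensional face, $f^\infty(v)=Bv$. The matrix $B$ has norm below one and zero diagonal, and it vanishes if $f$ is bounded. The form $v_j-(Bv)_j$ is nonzero, so the second case of Lemma~\ref{lem:closure} applies, with $D_{jj}$ a slope of $\kappa_j$. Every nonempty open set meets a full-dimensional face. Finally, $W_A=D_A(\mathbf I-B_A)$ and $\|B_A\|<1$.
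\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Multiply all principal minors of $\mathrm{adj}(\Sigma_U)W_U$, over $W\in\mathcal W$ and $U\in\U$. The product is a polynomial in $\Sigma$, and Assumption~\ref{as:generic} holds wherever it is nonzero. By Lemma~\ref{lem:slopes}, it is nonzero at every positive diagonal matrix. If $f^*$ is bounded, each $W$ is positive diagonal, so every principal minor of $\Sigma_U^{-1}W_U$ is positive.
\end{proof}

\subsection{Models with Equal Interventional Distributions}\label{app:compare}

Assume the pair condition, so that every node is free in some experiment. To accommodate limits, a \emph{competitor} $\tilde M$ is defined like a model, except that we require only $\tilde\Sigma\succeq0$ and $\tilde\Sigma_U\succ0$ for all $U\in\U$. It \emph{agrees} with the ground truth if both give the same distribution in every experiment.

In comparisons we drop the star from the ground truth. We also rescale $\tilde Z$ so that
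\begin{equation}\label{eq:normal}
\tilde\Sigma_{jj}=\Sigma_{jj}\qquad(j\in\V).
\end{equation}
This preserves the graph, the existence of polyhedral asymptotes, and piecewise affinity. Put $Q_U(z)=z_U^\top\Sigma_U^{-1}z_U$, and define $\tilde Q_U$ likewise.

\begin{lemma}\label{lem:bounded}
If $\tilde M$ agrees with $M$, then for every $U\in\U$,
\begin{equation}\label{eq:bounded}
\sup_{x\in\R^d}\big|\tilde Q_U(\tilde\zeta(x))-Q_U(\zeta(x))\big|<\infty .
\end{equation}
\end{lemma}

\begin{proof}
The intervention density is positive, so the densities \eqref{eq:density} coincide almost everywhere on $\R^d$. The maps $x_U\mapsto\zeta_U(x)$ and $x_U\mapsto\tilde\zeta_U(x)$ are bi-Lipschitz, with constants independent of the other coordinates. Their log-determinants are therefore bounded. Taking logarithms gives a bound almost everywhere, and continuity extends it to every $x$.
\end{proof}

The next lemma is a form of the linear identifiability argument of \cite{llc}.

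\begin{lemma}\label{lem:linear}
Suppose that a matrix $R$ satisfies $\tilde Q_U(Rz)=Q_U(z)$ for all $z$ and all $U\in\U$. Then $R$ is diagonal with entries $\pm1$, and $\tilde\Sigma_U=R_U\Sigma_UR_U$ for all $U\in\U$.
\end{lemma}

\begin{proof}
For $i\ne j$, choose $U$ with $j\in U$ and $i\notin U$. Then $\tilde Q_U(Re_i)=Q_U(e_i)=0$, so $R_{ji}=0$. Thus $R$ is diagonal and $R_U\tilde\Sigma_U^{-1}R_U=\Sigma_U^{-1}$. Inverting gives $\tilde\Sigma_U=R_U\Sigma_UR_U$, and \eqref{eq:normal} gives $R_{jj}^2=1$.
\end{proof}

\begin{lemma}\label{lem:finish}
Assume also the covariance condition. Suppose that $\tilde M$ agrees with $M$, that $\tilde f-f$ is a constant $c$, and that $\tilde\Sigma_U=\Sigma_U$ for all $U\in\U$. Then $\tilde M\simeq M$.
\end{lemma}

\begin{proof}
The covariance condition gives $\tilde\Sigma=\Sigma$. Take an experiment in which $j$ is free. There $X_j-f_j(X)$ has the law of $h_j(Z_j)$ and also that of $\tilde h_j(\tilde Z_j)+c_j$. Both functions are continuous and increasing, and $Z_j$ and $\tilde Z_j$ have the same Gaussian law. Comparing quantiles gives $h_j=\tilde h_j+c_j$.
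\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The core of the proof is the following identifiability statement, which uses no network structure.

\begin{prop}\label{prop:ident}
Let $\I$ satisfy the pair and covariance conditions, and let $M$ satisfy Assumption~\ref{as:generic}. If $\tilde M$ agrees with $M$ and both mechanisms have polyhedral asymptotes, then $\tilde M\simeq M$.
\end{prop}

\begin{proof}
Choose one set of hyperplanes that serves for $f,\tilde f,\zeta,\tilde\zeta$ and contains the coordinate hyperplanes. Enlarge it so that every $v_j-f_j^\infty(v)$ and every $v_j-\tilde f_j^\infty(v)$ has constant sign on each face. By Lemma~\ref{lem:closure},
\begin{equation}\label{eq:limitform}
\zeta_j^\Gamma(x)=\kappa_j^\Gamma\big(x_j-f_j^\Gamma(x)\big),
\end{equation}
where $\kappa_j^\Gamma$ is $\kappa_j$ if the sign is zero and an asymptote of $\kappa_j$ otherwise. The same holds with tildes.

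\emph{Step 1: leading terms.} On a full-dimensional face, write $\zeta^\infty(v)=Wv$ and $\tilde\zeta^\infty(v)=\tilde Wv$. Put $x=tv$ in \eqref{eq:bounded} and divide by $t^2$. We obtain $\tilde Q_U(\tilde Wv)=Q_U(Wv)$ on that face, and hence for all $v$, since both sides are polynomials. By Lemma~\ref{lem:linear}, $\tilde WW^{-1}$ is diagonal with entries $\pm1$. Both $W$ and $\tilde W$ have positive diagonals, so $\tilde W=W$. By continuity and Lemma~\ref{lem:linear},
\begin{equation}\label{eq:leading}
\tilde\zeta^\infty=\zeta^\infty\ \text{ on }\R^d,\qquad\tilde\Sigma_U=\Sigma_U\ \text{ for all }U\in\U .
\end{equation}

\emph{Step 2: a linear relation on each coordinate face.} Call a face an \emph{$A$-face} if it is an open subset of $\R^A$. Let $\Gamma$ be an $A$-face and put $\Delta=\tilde\zeta^\Gamma-\zeta^\Gamma$. By \eqref{eq:leading}, $\Delta(x)=\lim_{t\to\infty}(\tilde\zeta-\zeta)(x+tv)$ for every $v\in\Gamma$. Since $\Gamma$ lies in the closure of a full-dimensional face, there is $W\in\mathcal W$ with $\zeta^\infty(v)=Wv$ on $\Gamma$.

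The bounded quantity in \eqref{eq:bounded} now factors as $(\tilde\zeta-\zeta)_U^\top\Sigma_U^{-1}(\tilde\zeta+\zeta)_U$. Evaluate it at $x+tv$, divide by $2t$, and let $t\to\infty$. This gives
\[
\Delta_U(x)^\top\Sigma_U^{-1}(Wv)_U=0\qquad(x\in\R^d,\ v\in\Gamma).
\]
As $\Gamma$ spans $\R^A$, the identity extends to $v=e_a$ for $a\in A\cap U$. With $N=\Sigma_U^{-1}W_U$, it reads
\[
\Delta_{A\cap U}^\top\,N_{A\cap U}=-\Delta_{U\setminus A}^\top\,N_{U\setminus A,\,A\cap U}.
\]
The matrix $N_{A\cap U}$ is invertible by Assumption~\ref{as:generic}. Therefore, for every $U\in\U$,
\begin{equation}\label{eq:relation}
\Delta_{A\cap U}(x)\ \text{ is a fixed linear function of }\ \Delta_{U\setminus A}(x).
\end{equation}
When $U\subseteq A$, this means that $\Delta_U=0$.

\emph{Step 3: induction.} We show, by downward induction on $|A|$, that $\tilde f^\Gamma-f^\Gamma$ is constant for every $A$-face $\Gamma$. Fix $A$ and $\Gamma$, and assume the claim for all larger sets. For $A=\V$ nothing is assumed, and the first case below is empty.

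Consider first $j\notin A$. Take $v\in\Gamma$ and $v'=v+\varepsilon e_j$, with $\varepsilon>0$ so small that every hyperplane missing $v$ also misses $v'$. A hyperplane containing $v'$ then contains $v$, hence all of $\Gamma$, and hence both $\R^A$ and $e_j$. The coordinate hyperplanes containing $v'$ include those indexed outside $A\cup\{j\}$. So the face $\Gamma'$ of $v'$ is an $(A\cup\{j\})$-face. Since $f_j$ ignores $x_j$, we have $f_j(x+tv')=f_j(x+tv)$, and thus $f_j^{\Gamma}=f_j^{\Gamma'}$. Likewise $\tilde f_j^{\Gamma}=\tilde f_j^{\Gamma'}$. By induction, $\tilde f_j^\Gamma-f_j^\Gamma$ is a constant $c_j$.

Because $f^\Gamma$ is a contraction, $y=x-f^\Gamma(x)$ is a bijective change of coordinates on $\R^d$. Regard $\Delta$ as a function of $y$. For $j\notin A$, equation \eqref{eq:limitform} gives
\begin{equation}\label{eq:onevar}
\Delta_j=\tilde\kappa_j^\Gamma(y_j-c_j)-\kappa_j^\Gamma(y_j),
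\end{equation}
which depends on $y_j$ alone.

Now let $j\in A$. By \eqref{eq:relation} and \eqref{eq:onevar}, for every $U\in\U$ containing $j$, the function $\Delta_j$ depends only on $y_{U\setminus A}$. In particular it does not depend on $y_A$. For each $i\notin A$, the pair condition supplies such a $U$ with $i\notin U$, so $\Delta_j$ does not depend on $y_i$ either. Thus $\Delta_j$ is constant.

Within $\Gamma$ the coordinate $v_j$ can be varied freely near any point, and $v_j-f_j^\infty(v)$ has derivative one in this direction. Its constant sign on $\Gamma$ is therefore nonzero. Hence $\kappa_j^\Gamma$ is affine, and its slope $\alpha>0$ is the derivative of $\zeta_j^\infty$ along $e_j$ on $\Gamma$. The same reasoning applies to $\tilde\kappa_j^\Gamma$, and \eqref{eq:leading} shows that its slope is also $\alpha$. By \eqref{eq:limitform},
\[
\Delta_j=\alpha\,(f_j^\Gamma-\tilde f_j^\Gamma)+\text{constant}.
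\]
So $\tilde f_j^\Gamma-f_j^\Gamma$ is constant, which completes the induction.

Finally, $\Gamma=\{0\}$ is an $\emptyset$-face, with $f^\Gamma=f$ and $\tilde f^\Gamma=\tilde f$. Thus $\tilde f-f$ is constant, and Lemma~\ref{lem:finish} applies.
\end{proof}

For piecewise affine mechanisms we can argue locally. The idea of comparing Gaussian densities on a common affine piece is taken from Kivva et al.\ \cite{kivva}.

\begin{prop}\label{prop:pl}
Let $\I$ satisfy the pair and covariance conditions. If $\tilde M$ agrees with $M$ and both mechanisms are piecewise affine, then $\tilde M\simeq M$.
\end{prop}

\begin{proof}
Almost every point has a neighborhood on which $f,\tilde f,\zeta,\tilde\zeta$ are affine, with $J_\zeta=D(\mathbf I-J_f)$ and $J_{\tilde\zeta}=\tilde D(\mathbf I-J_{\tilde f})$ for positive diagonal $D,\tilde D$. There the two log-densities are equal quadratic polynomials. Their quadratic parts give $\tilde Q_U(J_{\tilde\zeta}v)=Q_U(J_\zeta v)$ for all $v$. As in Step 1 above, $J_{\tilde\zeta}=J_\zeta$ and $\tilde\Sigma_U=\Sigma_U$. Comparing diagonals gives $\tilde D=D$, and then $J_{\tilde f}=J_f$. The Lipschitz map $\tilde f-f$ has zero derivative almost everywhere, so it is constant. Apply Lemma~\ref{lem:finish}.
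\end{proof}

We next pass from identifiability to the score. The reduction to Kullback--Leibler divergences and the choice of $\lambda$ follow \cite{dcdi,dccd}. Let $p^{M,(k)}$ be the law of $X$ under $M$ in experiment $k$, and put
\[
\eta(\G)=\inf_{M\in\M(\G)}\sum_kD_{KL}\big(p^{(k)}\,\|\,p^{M,(k)}\big),\qquad
s^*=\sum_k\mathbb E_{p^{(k)}}\log p_k^{M^*}(X).
\]
The number $s^*$ is finite, because $\zeta^*_{U_k}(X)$ is Gaussian under $p^{(k)}$ and the log-determinant is bounded. Hence
\begin{equation}\label{eq:kl}
\Sc_\I(\G)=s^*-\eta(\G)-\lambda|\G| .
\end{equation}

\begin{lemma}\label{lem:attain}
Assume the pair condition and Assumption~\ref{as:capacity}. If $\eta(\G)=0$, then some competitor agrees with $M^*$, has a limit mechanism, and has its graph contained in $\G$.
\end{lemma}

\begin{proof}
Take $M_n=(f_n,h_n,\Sigma_n)\in\M(\G)$ whose divergences tend to zero. By Pinsker's inequality, $p^{M_n,(k)}\to p^{(k)}$ in total variation. Move constants from $f_n$ to $h_n$ so that $f_n(0)=0$. Then $\|x-f_n(x)\|\le2\|x\|$.

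Fix $j$ and an experiment in which it is free. Under $M_n$, we have $h_{n,j}(Z_j)=X_j-f_{n,j}(X)$, so the laws of these variables are tight. Their quantiles at any fixed level in $(0,1)$ are therefore bounded. In particular $h_{n,j}(0)$ and $h_{n,j}\big((\Sigma_n)_{jj}^{1/2}\big)$ are bounded. As $h_{n,j}$ increases at rate at least $1-L$, the variances $(\Sigma_n)_{jj}$ are bounded too.

By the Arzel\`a--Ascoli theorem, along a subsequence $f_n\to\tilde f$ and $h_n\to\tilde h$ locally uniformly, and $\Sigma_n\to\tilde\Sigma\succeq0$. The Lipschitz bounds persist, and edges absent from $\G$ remain absent.

In each experiment, use the same intervention values for all models, together with the noises $Z^n=\Sigma_n^{1/2}\xi$ and $\tilde Z=\tilde\Sigma^{1/2}\xi$ for one standard Gaussian $\xi$. The solutions $X^n$ and $\tilde X$ satisfy
\[
(1-L)\|X^n-\tilde X\|\le\|f_n(\tilde X)-\tilde f(\tilde X)\|+\|h_n(Z^n)-\tilde h(\tilde Z)\|\longrightarrow0 .
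\]
So $\tilde X$ has law $p^{(k)}$, which has a density. The map $x\mapsto(x_{I_k},\tilde\zeta_{U_k}(x))$ is a bi-Lipschitz bijection, so $\tilde Z_{U_k}$ has a density as well. Hence $\tilde\Sigma_{U_k}\succ0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose that $\eta(\G)=0$, and take the competitor from Lemma~\ref{lem:attain}. By Proposition~\ref{prop:ident} or Proposition~\ref{prop:pl}, its graph is $\G^*$. Thus $\eta(\G)>0$ whenever $\G\not\supseteq\G^*$. There are finitely many graphs, so we can choose $\lambda_0>0$ with $\lambda_0|\G^*|<\eta(\G)$ for all such $\G$.

Let $0<\lambda<\lambda_0$. Since $\eta(\G^*)=0$, equation \eqref{eq:kl} gives
\[
\Sc_\I(\G^*)-\Sc_\I(\G)=\eta(\G)+\lambda\big(|\G|-|\G^*|\big).
\]
This is positive for $\G\not\supseteq\G^*$ by the choice of $\lambda_0$, and for $\G\supsetneq\G^*$ because $|\G|>|\G^*|$. A model attaining the supremum for $\G^*$ has zero divergence, so the same propositions give $M\simeq M^*$.

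(b) Let $(i,j)$ be a pair for which a condition fails. Take $h^*=\id$ and $\mathcal B^*=\{i\leftrightarrow j\}$. The arguments below apply to every $\Sigma^*$ with this pattern, and by Proposition~\ref{prop:generic} we may choose one that satisfies Assumption~\ref{as:generic}.

If $i$ and $j$ are never free together, take $f^*=0$. Setting $\Sigma^*_{ij}$ to zero changes none of the distributions.

If every experiment that targets $i$ also targets $j$, take $f_j^*(x)=\beta x_i$ for a small $\beta\ne0$, and let the other components of $f^*$ vanish. Whenever $j$ is free, so is $i$, and $X_j=\beta Z_i+Z_j$. The model with $f=0$ and with $Z_j$ replaced by $\beta Z_i+Z_j$ therefore gives the same distributions.

In both cases a proper subgraph of $\G^*$ has $\eta=0$. By \eqref{eq:kl}, it scores higher than $\G^*$ for every $\lambda>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
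The uniform law of large numbers \cite{jennrich} states that sample means converge almost surely, uniformly over a compact parameter set, if the integrand is continuous in the parameter and has an integrable envelope. Here $\log p_k^M(x)$ is continuous in the parameters and bounded in absolute value by a constant times $1+\|x\|^2$. This envelope is integrable, since $X$ is a Lipschitz function of $Z$ and the intervention values. So the empirical score of each of the finitely many graphs converges to its population score, which $\G^*$ uniquely maximizes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

We again drop the stars. For each $j$, the Lipschitz property of $\zeta$ lets us fix a sequence $t_n\to\infty$ such that $\zeta(t_ne_j)/t_n$ converges to a vector $w^j$. These choices depend only on the true mechanism. We have $w_j^j>0$, because $\zeta_j(te_j)=\kappa_j(t-f_j(0))$. Let $\mathrm{dis}(j)$ be the set of nodes joined to $j$ by a path in $\mathcal B^*$, including $j$ itself. The condition on the covariance is
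\begin{equation}\label{eq:singlegeneric}
(\Sigma^{-1}w^j)_i\ne0\qquad\text{for all }j\in\V\text{ and }i\in\mathrm{dis}(j).
\end{equation}

\begin{lemma}\label{lem:singlegeneric}
Condition \eqref{eq:singlegeneric} holds for generic $\Sigma$.
\end{lemma}

\begin{proof}
It suffices to show that each polynomial $(\mathrm{adj}(\Sigma)w^j)_i$ is nonzero at some matrix supported on the diagonal and $\mathcal B^*$. Take a shortest bidirected path from $i$ to the support of $w^j$, possibly of length zero, and let $l$ be its endpoint. Let $E$ be the adjacency matrix of this path and put $\Sigma=\mathbf I-E/3$. By the Neumann series, row $i$ of $\Sigma^{-1}$ is positive on the path and zero elsewhere. On the path, $w^j$ is nonzero only at $l$. Hence $(\Sigma^{-1}w^j)_i=(\Sigma^{-1})_{il}\,w^j_l\ne0$.
\end{proof}

\begin{prop}\label{prop:single}
Let $\I$ contain $\emptyset,\{1\},\dots,\{d\}$, and let $M$ satisfy \eqref{eq:singlegeneric}. Every competitor $\tilde M$ that agrees with $M$ satisfies $\tilde M\simeq M$.
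\end{prop}

\begin{proof}
The pair and covariance conditions hold, and $\tilde\Sigma\succ0$ because $\V\in\U$. Put $\Omega=\Sigma^{-1}$, $H=\mathrm{diag}(\Omega)^{-1/2}\Omega$ and $u=H\zeta$, and define $\tilde H$ and $\tilde u$ likewise. The Schur complement formula gives
\[
Q_\V(z)-Q_{\V\setminus\{i\}}(z)=(Hz)_i^2 .
\]
By Lemma~\ref{lem:bounded}, there is $C>0$ with $|\tilde u_i^2-u_i^2|\le C$ on $\R^d$ for all $i$.

\emph{Step 1: the covariance.} The maps $u$ and $\tilde u$ are homeomorphisms of $\R^d$. The sets $\{u_i>\sqrt C\}$ and $\{u_i<-\sqrt C\}$ are therefore connected, and $\tilde u_i$ has a constant nonzero sign on each. Elsewhere $\tilde u_i$ is bounded. Since $\tilde u_i$ takes every real value, the two signs are opposite. So for some $\epsilon_i\in\{\pm1\}$, the difference $\epsilon_i\tilde u_i-u_i$ is bounded on $\R^d$, and
\begin{equation}\label{eq:decay}
|\epsilon_i\tilde u_i-u_i|\le C/|u_i|\qquad\text{wherever }|u_i|>\sqrt C .
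\end{equation}
It follows that $\tilde\zeta-R\zeta$ is bounded, where $R=\tilde H^{-1}\mathrm{diag}(\epsilon)H$.

Evaluate \eqref{eq:bounded} at $x=\zeta^{-1}(tz)$ and divide by $t^2$. In the limit, $\tilde Q_U(Rz)=Q_U(z)$. By Lemma~\ref{lem:linear}, $R$ is diagonal with entries $\pm1$. Both $\zeta_j(te_j)$ and $\tilde\zeta_j(te_j)$ tend to $+\infty$, so $R=\mathbf I$. Consequently $\tilde\Sigma=\Sigma$, $\tilde H=H$, and every $\epsilon_i$ equals $1$.

\emph{Step 2: the mechanisms.} Fix $j$ and its sequence $t_n$. For every $x$, we have $u(x+t_ne_j)/t_n\to Hw^j$. By \eqref{eq:singlegeneric} and \eqref{eq:decay}, $(\tilde u_i-u_i)(x+t_ne_j)\to0$ for all $i\in\mathrm{dis}(j)$. Row $j$ of $H^{-1}$ is supported on $\mathrm{dis}(j)$, so
\[
(\tilde\zeta_j-\zeta_j)(x+t_ne_j)\longrightarrow0 .
\]
Put $\delta=f_j-\tilde f_j$. Neither $f_j$ nor $\delta$ depends on $x_j$, so we may set $x_j=f_j(x)$ without changing them. The last display becomes
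\[
\tilde\kappa_j\big(t_n+\delta(x)\big)-\kappa_j(t_n)\longrightarrow0 .
\]
For any two points $x$ and $x'$, it follows that $\tilde\kappa_j(t_n+\delta(x))-\tilde\kappa_j(t_n+\delta(x'))\to0$. Since $\tilde\kappa_j$ is bi-Lipschitz, $\delta(x)=\delta(x')$. Thus $\tilde f-f$ is constant, and Lemma~\ref{lem:finish} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
By Lemma~\ref{lem:singlegeneric}, a generic $\Sigma^*$ satisfies \eqref{eq:singlegeneric}. Lemma~\ref{lem:attain} does not use Assumption~\ref{as:tails}. The proof of Theorem~\ref{thm:main}(a) therefore applies, with Proposition~\ref{prop:single} in place of Propositions~\ref{prop:ident} and~\ref{prop:pl}.
\end{proof}

\end{document}
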